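# How Wide Is a Range Answer? Swing Voters in Averaging ChoiceGAPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ChoiceGAP model of competitive diffusion of Serra, Spezzano and Subrahmanian, with their averaging rule, on undirected networks with committed seeds. A query in this model returns the range of its values over all strong equilibria. We ask whether the range of a party's vote share shrinks to a point as the network grows, and we answer by comparing equilibria with the harmonic (random walk) forecast.

On a Cayley graph of $\mathbb Z^d$ filling a bounded Lipschitz domain, with two parties seeded continuously along the boundary, it does not. Asymptotically, a voter can go either way if the forecast odds lie strictly between $1/\kappa$ and $\kappa$, where $\kappa>1$ is the degree divided by the exponential of the spanning tree entropy. A second explicit constant gives the odds beyond which a vote is certain. Both constants are optimal for every such lattice. On the square lattice, forecasts between 44.6% and 55.4% decide nothing, and forecasts above 80% are safe.

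We also treat $\Delta$-regular expanders that are tree-like around a fixed number of distant, unit-strength seeds of two parties. There the range jumps from all of $[0,1]$ to a single point when the ratio of seeds passes $\Delta$. Finally, on any network of maximum degree $\Delta$ with unit-strength seeds and any number of parties, odds above $\Delta(\Delta+1)$ guarantee a vote.

## 1. Introduction

When several parties compete for the members of a social network, the same committed supporters can sustain many different outcomes. The ChoiceGAP framework [1] deals with this by answering a query with an interval. Its *range answer* to "what share of the voters choose party 1?" runs from the smallest to the largest share in any strong equilibrium. The authors of [1] study how hard this interval is to compute. In their experiments they predict votes from the midpoints of similar intervals of utilities.

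In this paper, we ask how wide the interval is. We work with the first diffusion model used in those experiments, in which a voter's utility for a party is the average of the support he receives from his neighbors. One might expect the choice of equilibrium to matter only for a thin layer of voters between the two camps. We show that on lattices it matters for a positive fraction of the electorate, and we find the sharp constants that govern this fraction.

After an example in Section 2, we define the programs and the harmonic forecast in Section 3. Section 4 shows that a sufficiently strong forecast is correct in every equilibrium of every bounded-degree network with unit-strength seeds.

Section 5 contains the main result, for lattices with boundary seeds. It gives the largest band of forecasts in which every voter can go either way, and the smallest band outside which every vote is certain. It also gives an instance on which all Nash equilibria have the same limiting vote share, although strong equilibria do not.

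Section 6 establishes an all-or-nothing threshold on expanders with few seeds. Section 7 discusses earlier work, in particular that of Feldman and Smart [3], who found the half-space constant we use in a one-phase problem. All proofs are in the appendix.

## 2. A Simple Motivating Example

Put $N$ voters on a path, with a committed supporter of party 1 at the left end and one of party 2 at the right end. In an equilibrium, party 1 holds the first $k$ voters for some $k$. Its support decreases linearly from 1 to 0 along this segment, so voter $k$ has utility $1/(k+1)$ for it.

His right neighbor supports party 2 with strength $1/(N-k+1)$. Averaging over his two neighbors, voter $k$ has half that utility for party 2. The same reasoning applies to voter $k+1$, so for $0<k<N$ the equilibrium conditions are
$$\frac12\le\frac{k+1}{N-k+1}\le 2 .$$
The range answer therefore tends to $[1/3,2/3]$.

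The factor 2 is an echo. Part of a voter's utility for his own party is his own support, reflected back by his neighbors. A Nash player would anticipate the same echo after switching, and the Nash equilibria of the path all have $k=N/2+O(1)$.

## 3. Averaging ChoiceGAPs

A *network* is a finite simple undirected graph whose vertices are divided into *seeds* and *voters*. Every voter has a path to a seed. Each seed $s$ belongs to one of $m$ parties and has a strength in $[0,1]$. Let $g_i(s)$ be this strength if $s$ belongs to party $i$, and 0 otherwise. A *unit seed* has strength 1.

The *averaging ChoiceGAP* has utility predicates $a_i$, decision predicates $b_i$, and the rules
$$
\begin{aligned}
a_i(s):g_i(s)&\leftarrow &&(s\text{ a seed}),\\
a_i(v):\tfrac1{\deg v}\textstyle\sum_{z\sim v}\mu_z&\leftarrow \textstyle\bigwedge_{z\sim v}b_i(z):\mu_z &&(v\text{ a voter}),\\
b_1(X),\dots,b_m(X)&\hookleftarrow a_1(X),\dots,a_m(X).
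\end{aligned}
$$
This is $model_1$ of [1], with the diffusion rule instantiated only at voters, so that seeds stay committed.

A *state* $S$ assigns a party to every voter. Let $P$ be the operator that averages over neighbors, and let $x_i(v)$ be the value of $b_i(v)$ in the minimal model of the program induced by $S$. Then $x_i=g_i$ at seeds, $x_i=Px_i$ at voters of party $i$, and $x_i=0$ at all other voters. The *utility* of voter $v$ for party $i$ is $u_i(v)=Px_i(v)$.

Let $W$ be simple random walk, and let $\rho$ be the time at which it first reaches a seed. Solving the linear equations gives
$$u_i(v)=\mathbb E_v\big[g_i(W_\rho);\ W_1,\dots,W_{\rho-1}\text{ all vote }i\big].\tag{1}$$

**Definition 3.1** (following [1]). A voter $v$ is *content* if $u_{S(v)}(v)\ge u_i(v)$ for all $i$. A state is a *strong equilibrium* if all voters are content. It is a *Nash equilibrium* if no voter can raise his utility by switching, with utilities recomputed after the switch.

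Strong equilibria in this sense are unrelated to coalitions. We write $[\ell,r]$ for the range of the fraction of voters who choose party 1, taken over all strong equilibria.

**Definition 3.2.** The *harmonic forecast* is $h_i(v)=\mathbb E_v\,g_i(W_\rho)$.

The forecast does not depend on the state, and it is found by solving one linear system. The following observation is the idea behind the two-party algorithm of [1].

**Lemma 3.3.** Let $m=2$. If all voters of party 1 are content in some state, then they all vote 1 in some strong equilibrium. Nash equilibria also exist.

## 4. Arbitrary Networks

Our first result says that a strong enough forecast cannot be wrong. The required margin does not depend on the size of the network or on the number of parties.

**Theorem 4.1.** Suppose that all seeds are unit seeds and all degrees are at most $\Delta$. If a voter $y$ satisfies
$$h_1(y)>\Delta(\Delta+1)\,\big(1-h_1(y)\big),$$
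then $y$ votes 1 in every strong equilibrium.

## 5. Lattice Networks

### 5.1 The setting

Let $\mathcal E\subset\mathbb Z^d\setminus\{0\}$ be a finite symmetric generating set, and put $\Delta=|\mathcal E|$. Join each $v\in\mathbb Z^d$ to $v+e$ for every $e\in\mathcal E$. Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Let $g_1,\dots,g_m$ be continuous $[0,1]$-valued functions defined near $\partial\Omega$, with $g_ig_j=0$ for $i\ne j$.

In the $n$th network, the voters are the $v\in\mathbb Z^d$ with $v/n\in\Omega$. The seeds are their remaining neighbors $s$, with values $g_i(s/n)$. We use the continuum forecast: $h_i$ now solves
$$Lh_i=0\ \text{ in }\Omega,\qquad h_i=g_i\ \text{ on }\partial\Omega,\qquad L=\frac1{2\Delta}\sum_{e\in\mathcal E}(e\cdot\nabla)^2 .$$
Write $g_0=\sum_{i\ge2}g_i$ and $h_0=\sum_{i\ge 2}h_i$.

For the walk started at 0 and a unit vector $\nu$, define
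$$\kappa(\nu)=\exp\sum_{k\ge1}\frac{\mathbb P(\nu\cdot W_k=0)}k,\qquad
\kappa_{\min}=\exp\sum_{k\ge1}\frac{\mathbb P(W_k=0)}k,\qquad
\kappa_{\max}=\sup_\nu\kappa(\nu).$$
Call a vector *generic* if no nonzero lattice vector is orthogonal to it. For generic $\nu$ we have $\kappa(\nu)=\kappa_{\min}$. We shall see that $1<\kappa_{\min}\le\kappa_{\max}\le\Delta$.

By Lyons's formula [4], $\kappa_{\min}=\Delta e^{-\mathsf{ent}}$. Here $\mathsf{ent}$ is the tree entropy of the lattice, that is, the exponential growth rate per vertex of the number of spanning trees of large boxes.

### 5.2 Safe voters and swing voters

We are now ready to state the main result.

**Theorem 5.1.** Let $K\subset\Omega$ be compact. The following hold for all sufficiently large $n$.

(a) Let $m\ge2$. If $h_1>\kappa_{\max}h_0$ on $K$, then all voters in $nK$ vote 1 in every strong equilibrium.

(b) Let $m=2$. If $\kappa_{\min}h_1>h_2$ on $K$, then all voters in $nK$ vote 1 in some strong equilibrium.

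For every $\mathcal E$, both constants are optimal as bounds valid for all domains and seed strengths. Part (a) fails if $\kappa_{\max}$ is decreased, and part (b) fails if $\kappa_{\min}$ is increased.

Applying (b) to each party in turn shows that voters with $1/\kappa_{\min}<h_1/h_2<\kappa_{\min}$ can go either way. This answers our question.

**Corollary 5.2.** Let $m=2$, and suppose that neither $g_1$ nor $g_2$ vanishes identically on $\partial\Omega$. Let $\mu$ be normalized volume on $\Omega$, and put $\omega=h_1/h_2$. The range answers $[\ell_n,r_n]$ satisfy
$$
\begin{aligned}
\mu\{\omega>\kappa_{\max}\}&\le\liminf\ell_n\le\limsup \ell_n\le\mu\{\omega\ge\kappa_{\min}\},\\
\mu\{\omega>1/\kappa_{\min}\}&\le\liminf r_n\le\limsup r_n\le\mu\{\omega\ge1/\kappa_{\max}\}.
\end{aligned}
$$
In particular, $\liminf(r_n-\ell_n)>0$.

**Example 5.3.** On the square lattice, $\mathsf{ent}=4\mathsf G/\pi$, where $\mathsf G$ is Catalan's constant [4]. Hence
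$$\kappa_{\min}=4e^{-4\mathsf G/\pi}\approx1.246,\qquad \kappa_{\max}=4 .$$
With two parties and $n$ large, voters whose forecast $h_1/(h_1+h_2)$ lies between 44.6% and 55.4% are swing voters, whatever the domain. A forecast above 80% is safe. ∎

**Example 5.4.** If $d=1$, the two constants have a common value $\kappa$. For an interval with unit seeds of opposite parties at its two ends, the range answer converges to $[1/(1+\kappa),\,\kappa/(1+\kappa)]$. The path of Section 2 has $\kappa=2$. ∎

### 5.3 Nash equilibrium vs. strong equilibrium

Part (b) has no analogue for Nash equilibria, on any of these lattices.

**Theorem 5.5.** Let $m=2$, let $\Omega$ be the unit ball, and let $\nu$ be generic. Put $g_1(x)=\frac12(\nu\cdot x)_+$ and $g_2(x)=\frac12(\nu\cdot x)_-$. For every $\eta>0$ and all large $n$, every Nash equilibrium gives party 1 all voters with $\nu\cdot v\ge\eta n$, and gives party 2 all voters with $\nu\cdot v\le-\eta n$.

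On this instance the range over Nash equilibria shrinks to $\{1/2\}$. By Corollary 5.2, the range over strong equilibria has width bounded away from zero.

## 6. Expanders

On an expander with few seeds, almost all voters have nearly the same forecast. The range answer is then either a point or the whole interval.

**Theorem 6.1.** Fix $\Delta\ge3$, $\gamma>0$ and $s_1,s_2\ge1$. Consider a sequence of two-party $\Delta$-regular networks with $s_i$ unit seeds of party $i$, in which $P$ has spectral gap at least $\gamma$. Suppose that, for every $R$, the balls of radius $R$ around the seeds are eventually disjoint and induce trees.

(a) If $s_1>\Delta s_2$, then party 2 has $O(1)$ voters in every strong equilibrium.

(b) If $s_1<\Delta s_2$, then party 1 has $O(1)$ voters in some strong equilibrium.

Thus the range answer tends to $\{1\}$ if $s_1/s_2>\Delta$, to $[0,1]$ if $1/\Delta<s_1/s_2<\Delta$, and to $\{0\}$ if $s_1/s_2<1/\Delta$.

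For instance, on such a 10-regular network, a party with 90% of the seeds can lose almost every voter.

## 7. Related Work

[1] introduces ChoiceGAPs, strong equilibria and range answers. It shows that two-party programs of our kind have a least and a greatest equilibrium, and that range answers are hard to compute in general. It does not bound their width. Morris [7] studies coexisting conventions in threshold games on lattices. There, payoffs depend only on the neighbors' actions, whereas (1) depends on whole paths to the seeds.

The harmonic forecast is the classifier of Zhu, Ghahramani and Lafferty [2]. It also describes the voter model with stubborn agents [6]. Bozorgnia et al. [5] minimize Dirichlet energy over class functions with disjoint supports. Their minimizers, and the fixed points of their gradient projection method, are strong equilibria in our sense. They observe that minimizers need not be unique. Our results bound how far all these fixed points can lie from the harmonic classifier.

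The closest mathematical work is that of Feldman and Smart [3]. They study a *one-phase* free boundary problem on the nearest-neighbor lattice, in which a single harmonic function advances against a fixed threshold. They compute its half-space Hamiltonian $H$, which satisfies $H(\nu)^2=2d/\kappa(\nu)$ in our notation, and they note the appearance of Catalan's constant. For their problem they also prove a full scaling limit, for convex data and for strongly star-shaped planar data.

The half-space constant is therefore not new. In our problem the threshold is set by a competing party and depends on the entire state. The comparison with the harmonic forecast, on arbitrary Lipschitz domains and all Cayley graphs of $\mathbb Z^d$, appears to be new. So do Theorems 4.1, 5.5 and 6.1.

We borrow several tools. Lemma A.1 is a version of the classical ladder identity for random walks [8], and its form for ordered groups is related to the theorem of Helson and Lowdenslager [9]. Touching a set with a smooth barrier is the standard method of viscosity solutions. The polytopes in Appendix A.6 are in the spirit of the droplets used in bootstrap percolation [10].

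## 8. Conclusion

For the averaging model, the uncertainty in a range answer can persist in arbitrarily large networks. On lattices with boundary seeds, the sharp universal bands are given by $\kappa_{\min}$ and $\kappa_{\max}$. On expanders with few seeds, the threshold is the degree.

We have not proved that $\ell_n$ and $r_n$ converge for a general domain with $d\ge2$. We also leave open the best constant in Theorem 4.1 and the critical case $s_1=\Delta s_2$ of Theorem 6.1.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.3

By (1), moving a voter from party 2 to party 1 weakly raises $u_1$ and weakly lowers $u_2$ everywhere. Move discontented voters of party 2 to party 1, one at a time. Each is content after moving, and all voters of party 1 remain content. The process therefore ends in a strong equilibrium.

The same monotonicity holds for the utility that a voter would have after joining either party. Starting with all voters in party 2 and making profitable moves to party 1 therefore ends in a Nash equilibrium. ∎

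### A.2 Proof of Theorem 4.1

Fix a strong equilibrium. Let $A$ be the set of voters of party 1 and $B$ the set of the other voters, and suppose that $y\in B$. Put $w=\sum_{i\ne1}x_i$.

For a voter $v$, let $\Gamma(v)$ be the expected number of visits to $v$ by the walk from $y$ before time $\rho$, divided by $\deg v$. For any function $f$,
$$\mathbb E_yf(W_\rho)=f(y)+\sum_{v\text{ voter}}\Gamma(v)\sum_{z\sim v}\big(f(z)-f(v)\big).$$
Apply this to $x_1$ and to $w$, using $Pw\ge w$ at voters. We obtain
$$h_1(y)=\sum_{z\in B}\sum_{v\sim z}\Gamma(z)x_1(v),\qquad
1-h_1(y)\ge\sum_{v\in A}\sum_{z\sim v}\Gamma(v)w(z).\tag{2}$$

Let $v\in A$ and $z\in B$ be adjacent. Since $z$ is content, $x_1(v)\le\Delta u_1(z)\le\Delta w(z)$. Counting the steps from $z$ to $v$ gives $\Gamma(z)\le\deg(v)\Gamma(v)\le\Delta\Gamma(v)$. So the terms with $v\in A$ in the first sum of (2) total at most $\Delta^2(1-h_1(y))$.

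The remaining terms total the probability that the last step goes from $B$ to a seed of party 1. This is at most the probability $p$ that, before time $\rho$, the walk visits some $z\in B$ adjacent to such a seed. At any such $z$,
$$1-h_1(z)\ge w(z)\ge u_1(z)\ge1/\Delta .$$
The strong Markov property gives $1-h_1(y)\ge p/\Delta$. Altogether $h_1(y)\le(\Delta^2+\Delta)(1-h_1(y))$, contrary to the hypothesis. ∎

### A.3 Half-spaces

In A.3–A.7, $W$ is the lattice walk started at 0, and $M=\max_{e\in\mathcal E}|e|$. For a unit vector $\nu$, the walk $\nu\cdot W$ is symmetric and nondegenerate, so it almost surely takes both signs. Let $\sigma_\nu$ be the first time it is negative.

Put $D_>=\{q\in\mathbb Z^d:\nu\cdot q>0\}$ and $D_\ge=\{q\in\mathbb Z^d:\nu\cdot q\ge0\}$. A *$\nu$-half-space* is a set $D$ with $D_>\subseteq D\subseteq D_\ge$. Its *dual* $D^*=-(\mathbb Z^d\setminus D)$ is again a $\nu$-half-space, and $D_>$ and $D_\ge$ are dual to each other. Define
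$$\tau_D=\min\{k\ge1:W_k\notin D\},\qquad
c(D)=\mathbb E[-\nu\cdot W_{\tau_D}]=\mathbb E[-\nu\cdot W_{\sigma_\nu};\ \tau_D=\sigma_\nu].$$

By compactness of the sphere, $c(D)\ge\mathbb E(\nu\cdot W_1)_-\ge c_0$ for a constant $c_0>0$ depending only on $\mathcal E$. If two $\nu$-half-spaces agree on the ball of radius $R$, then
$$|c(D)-c(D')|\le\varepsilon_R:=M\sup_\nu\mathbb P(\sigma_\nu>R/M).\tag{3}$$
For each $k$, the function $\nu\mapsto\mathbb P(\sigma_\nu>k)$ is upper semicontinuous, and these functions decrease pointwise to 0. Dini's theorem gives $\varepsilon_R\to0$.

**Lemma A.1.** Let $\succeq$ be a translation-invariant total preorder on $\mathbb Z^d$ in which $\nu\cdot q>0$ implies $q\succ0$. Write $\approx$ for its equivalence relation, and let $D=\{q\succeq0\}$. Then
$$\frac{c(D)}{c(D^*)}=\exp\sum_{k\ge1}\frac{\mathbb P(W_k\approx0)}k\le\Delta .$$

*Proof.* Here $D^*=\{q\succ0\}$. Let $\zeta=\mathbb P(W_{\tau_{D^*}}\approx0)$. Some first step leaves $D$, so $\zeta\le1-1/\Delta$. Translation by an element equivalent to 0 preserves both $D$ and $q\mapsto\nu\cdot q$. The strong Markov property therefore gives $c(D)=c(D^*)+\zeta c(D)$, and the ratio is $1/(1-\zeta)\le\Delta$.

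Let $T_j$ be the time of the $j$th return to the class of 0, or $\infty$ if the walk leaves $D$ first. Then $\mathbb P(T_j<\infty)=\zeta^j$.

Take a sequence of $k$ steps with $W_k\approx0$, and suppose that exactly $j$ of $W_0,\dots,W_{k-1}$ are minimal in the preorder. Exactly $j$ of the $k$ cyclic shifts of the sequence stay in $D$, and each of these has $T_j=k$. Hence
$$\frac{\mathbb P(W_k\approx0)}k=\sum_{j\ge1}\frac{\mathbb P(T_j=k)}j .$$
Summing over $k$ gives $\sum_j\zeta^j/j=-\log(1-\zeta)$. ∎

Two cases will be used:
$$c(D_\ge)=\kappa(\nu)\,c(D_>),\qquad\text{and}\qquad c(D)=\kappa_{\min}\,c(D^*)\ \text{ if }\succeq\text{ is a total order}.\tag{4}$$
The lemma gives $\kappa_{\max}\le\Delta$, and $\kappa_{\min}>1$ because $\mathbb P(W_2=0)>0$. For the nearest-neighbor lattice and a coordinate direction, $\zeta=1-1/(2d)$, so $\kappa_{\max}=2d$.

### A.4 Barriers and a local estimate

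For $\lambda>0$, a *$\lambda$-barrier* is a smooth function $\varphi$ on $\mathbb R^d$ with bounded gradient such that:

- $\varphi<g_1/\lambda-g_0$ on $\partial\Omega$, and
- either $L\varphi>0$ on $\overline\Omega$, or $\varphi$ is affine.

Put $\varphi_n(v)=n\varphi(v/n)$. By Taylor's formula, uniform continuity and $g_1g_0=0$, there is $\delta>0$ such that for large $n$
$$P\varphi_n\ge\varphi_n\ \text{ at voters},\qquad ng_1\ge\lambda(\varphi_n+\delta n)\ \text{ and }\ ng_0\le(\varphi_n)_-\ \text{ at seeds}.\tag{5}$$

**Lemma A.2.** If $h_1>\lambda h_0$ on a compact set $K\subset\Omega$, then there is a $\lambda$-barrier $\varphi$ that is positive on $K$, satisfies $L\varphi>0$ on $\overline\Omega$, and has no critical point in $\{\varphi=0\}\cap\overline\Omega$.

*Proof.* We use the Keldysh–Deny theorem [11] in the following form. On a bounded Lipschitz domain, every function continuous on $\overline\Omega$ and harmonic in $\Omega$ is a uniform limit of functions harmonic in a neighborhood of $\overline\Omega$. A linear change of variables gives the same statement for $L$. For $d=1$ it is trivial.

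Let $F=h_1/\lambda-h_0$, and choose $\eta>0$ with $F>5\eta$ on $K$. Take $\tilde F$ that is $L$-harmonic near $\overline\Omega$ and within $\eta$ of $F$ on $\overline\Omega$. Near $\overline\Omega$, put
$$\varphi=\tilde F-3\eta+\epsilon|x|^2-t .$$
Here $\epsilon>0$ is so small that $\epsilon|x|^2<\eta$ on $\overline\Omega$, and $t\in(0,\eta)$ is chosen by Sard's theorem to make 0 a regular value. Then $F-5\eta<\varphi<F$ on $\overline\Omega$. Finally, cut $\varphi$ off smoothly away from $\overline\Omega$. ∎

The next lemma bounds the utilities of a voter on the interface.

**Lemma A.3.** Let $\varphi$ be a $\lambda$-barrier. Along a sequence $n\to\infty$, let $S_n$ be states and let $z_n$ be voters with $\varphi_n(z_n)\ge0$ and $z_n/n\to y$. Suppose that $\nabla\varphi(y)=\beta\nu$, where $\beta>0$ and $|\nu|=1$. Let $D$ be a $\nu$-half-space and $C>0$ a constant, and assume:

(i) every voter $v$ with $\varphi_n(v)>\varphi_n(z_n)+C$ votes 1;

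(ii) for each $q\in D$ and all large $n$, the vertex $z_n+q$ is not a voter of a party other than 1.

Then
$$\liminf nu_1(z_n)\ge\lambda\beta\,c(D),\qquad \limsup nu_i(z_n)\le\beta\,c(D^*)\quad(i\ne1).$$

*Proof.* Put $\psi_n(q)=\varphi_n(z_n+q)-\varphi_n(z_n)$. Then $\psi_n(q)\to\beta\nu\cdot q$ for each $q$, and $\psi_n$ changes by at most a constant $C'$ along an edge. Let $\rho$ be the first time that $z_n+W_k$ is a seed.

By (5), $\psi_n(W_k)$ is a bounded submartingale up to time $\rho$. Since $\varphi_n(z_n)\ge0$, both seed inequalities in (5) remain true with $\psi_n$ in place of $\varphi_n$. Define
$$D_n=\{q:\psi_n(q)>C\}\cup\{q\in D:z_n+q\text{ is not a voter of a party other than }1\}.$$
Every voter in $z_n+D_n$ votes 1, and $\psi_n\le C$ outside $D_n$. For each fixed $q$ and all large $n$, we have $q\in D_n$ if and only if $q\in D$.

*Lower bound.* Let $\tau_n=\min\{k\ge1:W_k\notin D_n\}$. By (1) and (5),
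$$nu_1(z_n)\ge\lambda\,\mathbb E[\psi_n(W_\rho)+\delta n;\ \rho\le\tau_n].$$
Optional stopping gives $\mathbb E\,\psi_n(W_{\rho\wedge\tau_n})\ge0$. Hence $nu_1(z_n)\ge\lambda\,\mathbb EY_n$, where
$$Y_n=\begin{cases}\delta n&\text{if }\rho\le\tau_n,\\ -\psi_n(W_{\tau_n})&\text{otherwise.}\end{cases}$$
We have $Y_n\ge-C$. Almost surely $\tau_n=\tau_D$ for large $n$, so $\liminf Y_n\ge-\beta\nu\cdot W_{\tau_D}$. Fatou's lemma gives the first claim.

*Upper bound.* Let $\tau_n'=\min\{k\ge1:W_k\in D_n\}$ and $\theta=\rho\wedge\tau'_n$. If $\tau_n'<\rho$, the walk meets a voter of party 1. So for $i\ne1$, (1), (5) and optional stopping give
$$nu_i(z_n)\le\mathbb E\,\psi_n(W_\theta)_-\le\mathbb E\,\psi_n(W_\theta)_+ .$$
Either $\theta=1$ or $W_{\theta-1}\notin D_n$, so $\psi_n(W_\theta)_+\le C+C'$.

Almost surely, for large $n$, $\tau'_n$ equals $\tau'=\min\{k\ge1:W_k\in D\}$. Since $\nu\cdot W_k\le0$ for $k<\tau'$, we get $\limsup\psi_n(W_\theta)_+\le\beta\nu\cdot W_{\tau'}$. Replacing $W$ by $-W$ shows that $\mathbb E[\nu\cdot W_{\tau'}]=c(D^*)$. The reverse Fatou lemma gives the second claim. ∎

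### A.5 Proof of Theorem 5.1(a)

We first show how to avoid critical points of the barrier.

**Lemma A.4.** Let $\varphi$ be smooth, and let $L\varphi>0$ on a nonempty compact set $B$. There are arbitrarily small $p\in\mathbb R^d$ such that $\varphi(x)+p\cdot x$ has a unique maximizer on $B$, and its gradient there is nonzero.

*Proof.* The maximum is a convex function of $p$, and every maximizer is a subgradient of this function. So for almost every $p$ there is a unique maximizer $y_p$.

Suppose that $-\nabla\varphi(y_p)=p$ for all such $p$ near 0. By Sard's theorem, one of them, $p_0$, is a regular value of $-\nabla\varphi$. Thus $-\nabla\varphi$ is a diffeomorphism near $y_{p_0}$.

By uniqueness and compactness, $y_p\to y_{p_0}$ as $p\to p_0$. Hence $y_p$ is given by the local inverse of $-\nabla\varphi$, and the points $y_p$ are dense in a neighborhood of $y_{p_0}$. Since $B$ is closed, it contains this neighborhood. So $y_{p_0}$ is an interior maximum, which contradicts $L\varphi>0$. ∎

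Choose $\lambda>\kappa_{\max}$ with $h_1>\lambda h_0$ on $K$, and take $\varphi$ from Lemma A.2. Suppose that, for infinitely many $n$, there is a strong equilibrium in which the set $B_n$ of voters outside party 1 meets $nK$. Along a subsequence, $B_n/n$ converges in the Hausdorff metric to a compact set $B\subseteq\overline\Omega$ that meets $K$.

By Lemma A.4, after adding a small linear function we may assume that $\varphi$ has a unique maximizer $y$ on $B$, with $\nabla\varphi(y)\ne0$. It remains a $\lambda$-barrier that is positive on $K$.

Let $z_n$ maximize $\varphi_n$ on $B_n$. Then $z_n/n\to y$ and $\varphi_n(z_n)>0$. Every voter with a larger value of $\varphi_n$ votes 1, so Lemma A.3 applies with $D=D_>$. By (4),
$$\lambda\,c(D_>)>\kappa(\nu)\,c(D_>)=c(D_\ge).$$
For large $n$, the voter $z_n$ therefore strictly prefers party 1 to his own party. This is a contradiction. ∎

### A.6 Proof of Theorem 5.1(b)

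We build a state in which the voters of party 1 are content. The set $\{\varphi_n\ge0\}$ may have exposed corners at lattice scale, so we round it with a polytope that has no sharp corners.

**Lemma A.5.** Let $Q=\{q\in\mathbb Z^d:0<|q|\le R\}$ and $Z=\{\sum_{q\in Q}t_qq:0\le t_q\le1\}$. For every $z\in Z$ there is a generic $\xi$ such that $z+q\in Z$ whenever $q\in Q$ and $\xi\cdot q\ge0$.

*Proof.* Call $q\in Q$ *bad* if $z+q\notin Z$. In every representation of $z$, each bad $q$ has $t_q>0$.

Suppose that a nontrivial nonnegative combination of bad vectors vanishes. Subtract the largest possible multiple of it from a representation of $z$. This gives a representation with $t_q=0$ for some bad $q$, which is impossible.

By Gordan's theorem, some $\xi$ therefore has $\xi\cdot q<0$ for all bad $q$. This condition is open, so $\xi$ can be chosen generic. ∎

Choose $\lambda>1/\kappa_{\min}$ with $h_1>\lambda h_2$ on $K$, and take $\varphi$ from Lemma A.2. Fix $R$ so large that
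$$(\lambda\kappa_{\min}-1)c_0>(\lambda+1)\varepsilon_R.\tag{6}$$
Call a set $(p+Z)\cap\mathbb Z^d$, with $p\in\mathbb Z^d$, a *tile*. Let $A_n$ be the union of all tiles on which $\varphi_n\ge0$. Let the voters in $A_n$ vote 1 and the others vote 2.

There is a constant $C>0$ such that $A_n\supseteq\{\varphi_n>C\}$. In particular, $A_n$ contains all voters in $nK$ for large $n$. By Lemma 3.3, it suffices to show that the voters in $A_n$ are content for large $n$.

Suppose instead that $z_n\in A_n$ is a discontented voter along a subsequence. We may assume that $z_n/n\to y\in\overline\Omega$, and then $\varphi(y)\ge0$.

If $\varphi(y)>0$, then for large $n$ every neighbor of $z_n$ is a voter of party 1 or a seed with $g_2=0$. Then $u_2(z_n)=0$ and $z_n$ is content. So $\varphi(y)=0$, and $\nabla\varphi(y)=\beta\nu$ with $\beta>0$.

Choose a tile containing $z_n$ on which $\varphi_n\ge0$. Along a further subsequence, $z_n$ has a fixed position $z\in Z$ in this tile. Take $\xi$ from Lemma A.5 and put
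$$D=D_>\cup\{q\in\mathbb Z^d:\nu\cdot q=0,\ \xi\cdot q\ge0,\ |q|\le R\}.$$

We check the hypotheses of Lemma A.3. Hypothesis (i) holds by the choice of $C$. For (ii), first let $\nu\cdot q>0$. For large $n$, translation by $q$ increases $\varphi_n$ at every point of the chosen tile. So the translated tile lies in $A_n$, and $z_n+q\in A_n$. For the other $q\in D$, the point $z_n+q$ lies in the chosen tile itself.

Order $\mathbb Z^d$ lexicographically by $(\nu\cdot q,\xi\cdot q)$. This is a total order, since $\xi$ is generic. Let $\bar D=\{q\succeq0\}$. The sets $D$ and $\bar D$ agree on the ball of radius $R$, and so do their duals. By (3), (4) and (6),
$$\lambda c(D)-c(D^*)\ge(\lambda\kappa_{\min}-1)\,c(\bar D^*)-(\lambda+1)\varepsilon_R>0 .$$
Lemma A.3 now shows that $z_n$ is content for large $n$, a contradiction. ∎

### A.7 Optimality, Corollary 5.2 and Theorem 5.5

Let $\Omega$ be the unit ball and $m=2$. Put $g_1=a(\nu\cdot x)_+$ and $g_2=b(\nu\cdot x)_-$, where $a,b\in(0,\frac12]$. Then $h_1/a-h_2/b=\nu\cdot x$, so $h_1/h_2=a/b$ at the origin.

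For small $\eta>0$, let $\varphi=b(\nu\cdot x-\eta)$. This is an $(a/b)$-barrier. Since the defining inequality is strict, it is also a $\lambda$-barrier for some $\lambda>a/b$. Let $K_\eta$ be the closed ball with center $2\eta\nu$ and radius $\eta/2$. On $K_\eta$ we have $\varphi>0$, and $h_1/h_2$ tends to $a/b$ uniformly on $K_\eta$ as $\eta\to0$.

*Optimality of $\kappa_{\max}$.* Take $b/a=\kappa(\nu)$, and let party 1 hold exactly the voters with $\varphi_n\ge0$. Lemma A.3 applies with $D=D_\ge$ to any sequence of these voters for which $z_n/n$ converges. Since $\lambda c(D_\ge)>c(D_>)$, all of them are content for large $n$.

By Lemma 3.3, party 1 wins $nK_\eta$ in some strong equilibrium, although $h_2/h_1$ is arbitrarily close to $\kappa(\nu)$ there. With the parties exchanged, (a) thus fails for every constant below $\kappa(\nu)$. Now take the supremum over $\nu$.

*Optimality of $\kappa_{\min}$.* Take $\nu$ generic and $a/b=\kappa_{\min}$. Suppose that, for infinitely many $n$, some strong equilibrium has a voter of party 2 with $\varphi_n\ge0$. Let $z_n$ maximize $\varphi_n$ over the voters of party 2, and pass to a subsequence on which $z_n/n$ converges. Lemma A.3 with $D=D_>$ gives a contradiction, because $\lambda>\kappa(\nu)$.

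So party 2 never wins a voter in $nK_\eta$ for large $n$, although $h_1/h_2$ is arbitrarily close to $\kappa_{\min}$ there. With the parties exchanged, (b) thus fails for every larger constant. This completes the proof of Theorem 5.1. ∎

*Proof of Corollary 5.2.* Apply Theorem 5.1 to each party, and exhaust the relevant open subsets of $\Omega$ by compact sets. This gives the displayed inequalities.

Both $h_1$ and $h_2$ are positive in $\Omega$, and $h_1-h_2$ takes both signs. Since $\Omega$ is connected, the open set $\{1/\kappa_{\min}<\omega<\kappa_{\min}\}$ is nonempty. Its measure is a lower bound for $\liminf(r_n-\ell_n)$. ∎

*Proof of Theorem 5.5.* Here $a=b$, so $\lambda>1$. Since $\nu$ is generic, $D_\ge=D_>\cup\{0\}$. Suppose that, for infinitely many $n$, some Nash equilibrium has a voter of party 2 with $\varphi_n\ge0$. Choose $z_n$ as in the proof of optimality of $\kappa_{\min}$.

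Lemma A.3 with $D=D_>$ bounds his current utility above by $(\beta c(D_\ge)+o(1))/n$. Now let him switch to party 1, and apply the lemma to the new state with $D=D_\ge$. His new utility is at least $(\lambda\beta c(D_\ge)-o(1))/n$. The switch is therefore profitable for large $n$, a contradiction. The statement for party 2 follows by symmetry. ∎

### A.8 Proof of Theorem 6.1

Consider any sequence of states on the given networks. Let $C_i$ be the set of seeds and voters of party $i$, and define
$$J_i=\sum_{s\text{ seed of }i}\ \sum_{z\sim s}\big(1-x_i(z)\big)\le\Delta s_i .$$
The function $x_i$ is harmonic at the voters in $C_i$ and vanishes outside $C_i$. Summation by parts gives
$$J_i=\sum_{\substack{v\in C_i,\ z\notin C_i\\ v\sim z}}x_i(v)=\sum_{\text{edges }vz}\big(x_i(v)-x_i(z)\big)^2.\tag{7}$$
Let $\bar x_i$ be the mean of $x_i$. The spectral gap and (7) give
$$\sum_v\big(x_i(v)-\bar x_i\big)^2\le s_i/\gamma.\tag{8}$$

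Along a subsequence, $\bar x_i\to\alpha_i$, and $x_i$ converges pointwise around each seed to a function $f_i$ on the $\Delta$-regular tree rooted at that seed. By (8), $f_i\to\alpha_i$ at infinity. Write $k$ for distance from the root, and put $t=1/(\Delta-1)$. The function $t^k$ is harmonic away from the root.

*(a)* Suppose that the states are strong equilibria and that $|C_2|\to\infty$. Since $x_1=0$ on $C_2$, (8) gives $\alpha_1=0$.

Around a seed of party 1, $f_1$ is subharmonic away from the root and tends to 0. So $f_1\le t^k$ by the maximum principle, and
$$\lim J_1\ge s_1\Delta(1-t).$$

Around a seed of party 2, $f_1$ is nonnegative, is subharmonic everywhere and tends to 0. Hence $f_1=0$ there. At every voter we have $0\le Px_2-x_2\le x_1$, because voters of party 1 are content. So on this tree $f_2$ is harmonic away from the root. It is nonnegative and equals 1 at the root, so $f_2\ge t^k$. Hence
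$$\lim J_2\le s_2\Delta(1-t).$$

On each edge with ends $v\in C_1$ and $z\in C_2$, we have $x_1(v)\le\Delta x_2(z)$, because $z$ is either content or a unit seed. By (7), $J_1\le\Delta J_2$. It follows that $s_1\le\Delta s_2$, contrary to the hypothesis.

*(b)* Fix $R\ge1$, and let party 1 hold exactly the voters within distance $R$ of its seeds. The maximum principle identifies the limits.

- Around a seed of party 2, $f_2=\alpha_2+(1-\alpha_2)t^k$.
- Around a seed of party 1, $f_2=\alpha_2(1-t^{k-R})$ for $k\ge R$, and $f_1=(t^k-t^{R+1})/(1-t^{R+1})$ for $k\le R+1$.

There are $s_1\Delta t^{-R}$ edges between $C_1$ and $C_2$. The first equality in (7) therefore gives $s_2(1-\alpha_2)=s_1t^{-R}\alpha_2$, that is,
$$\alpha_2=\frac{s_2t^R}{s_1+s_2t^R}.$$

The only voters of party 2 with $u_1>0$ are the boundedly many at distance $R+1$ from a seed of party 1. At each of them, along every subsequence as above,
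$$\frac{u_2}{u_1}\longrightarrow\frac{\alpha_2(1-t)}{t^R(1-t)\big/\big(\Delta(1-t^{R+1})\big)}=\frac{\Delta s_2(1-t^{R+1})}{s_1+s_2t^R}.$$
If $s_1<\Delta s_2$, this limit exceeds 1 for a sufficiently large fixed $R$. All voters of party 2 are then content in all sufficiently late networks of the sequence. By Lemma 3.3 with the parties exchanged, some strong equilibrium confines party 1 to the $s_1$ balls of radius $R$. ∎
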